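# Diffusion scores of Markov random fields are local at every noise level in two dimensions, but not in three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise destroys conditional independence. Existing results that tie the score of a diffusion model at a prescribed noise level to the graph of the data require small noise, log-concavity or a mixing condition. We assume only that the mutual information between a region and its complement is at most $K$ times its perimeter. This holds for lattice Markov random fields with bounded interactions at every temperature. On a two-dimensional grid, windows of radius $r$ approximate the score at every noise level with squared error $O((\log r)^{-3/4})$ per pixel, uniformly in the number $D$ of pixels. The rate is optimal up to a power of $\log\log r$, and the radius needed for a fixed accuracy is $\exp(\Theta(K^{4/3}))$. In three dimensions no radius suffices: arbitrarily large windows can be essentially no better than one voxel while the full denoiser is almost exact. In two dimensions, a sparse graph supporting the score at any given noise level can be selected from $O(\log D)$ observations.

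**Keywords:** Diffusion models, Imry–Ma phenomenon, Local denoisers, Undirected graphical models

## 1 Introduction

Let $X_0$ be a random vector in $[-1,1]^D$ whose coordinates are the pixels of an image or the voxels of a volume, and suppose that its law $P_0$ is Markov with respect to the grid. A diffusion model learns the scores of noisy versions $P_t$ of this law. In general, $P_t$ has a complete conditional independence graph. Any use of graphical structure in a diffusion model therefore depends on how much of that structure survives approximately.

Kwon, Kang, Chae and Wang (2026) showed that the Hessian of $\log p_t$ identifies the graph of $P_0$ when $D$ is fixed and $t$ is small. Their argument relates the posterior covariance of two coordinates to their graph distance, and they leave diverging $D$ open. Gottwald et al. (2025) obtained decay of this covariance for all $D$ and $t$ under strong log-concavity.

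In both settings the posterior is far from a phase transition. For multimodal data, Hu et al. (2025) report a narrow range of noise levels in which local denoisers fail. Arguments that average over the noise, such as that of El Alaoui and Montanari (2021), do not control an individual level. Yet samplers and graph estimators use prescribed levels.

We show that the behavior at a prescribed level depends on the dimension of the grid.

- **In two dimensions the score is always approximately local.** No log-concavity, correlation decay, smoothness or stationarity is needed. We determine the worst-case rate up to iterated logarithms, and the order of the logarithm of the required radius.
- **In three dimensions locality can fail completely**, under the same assumption.

The first result also gives a form of graph selection at every noise level with $D\gg n$.

Section 2 fixes the setting. Section 3 contains the main theorems, Section 4 treats graph selection, and Section 5 discusses their scope. Related work and proofs are in the Appendix.

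### Notations and definitions

We write $[N]=\{1,\dots,N\}$, $x_A=(x_i)_{i\in A}$ and $x^\pm=\max(\pm x,0)$. Mutual information $I$ is measured in nats. The minimum mean squared error for estimating $\Xi$ from $O$ is $e(\Xi\mid O)$. Unless a dependence is stated, $C$ is an absolute constant that may change between lines.

## 2 Preliminaries

### 2.1 Undirected graphical models

Coordinates are indexed by the grid $V=[N]^\nu$, so $D=N^\nu$. For $A\subseteq V$, let $\partial A$ be the set of nearest-neighbor edges joining $A$ to $V\setminus A$. The window of radius $r$ at $i$ is
$$\Lambda_r(i)=\{j\in V:\|j-i\|_\infty\le r\}.$$

We call $P_0$ a *smooth Markov field* if it has a strictly positive $C^\infty$ density on $[-1,1]^V$ that factorizes over sites and adjacent pairs. Its conditional independence graph is then a subgraph of the grid.

### 2.2 Diffusion models

The Ornstein–Uhlenbeck process has marginals $X_t=\mu_tX_0+\sigma_tZ$, where $\mu_t=e^{-t}$, $\sigma_t^2=1-\mu_t^2$ and $Z$ is an independent standard Gaussian vector. For a given $t$, put
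$$X=X_0,\qquad s=\mu_t^2/\sigma_t^2,\qquad Y=X_t/\sigma_t=\sqrt s\,X+Z.$$
Let $m^S=\mathbb E[X\mid Y_S]$ and $m=m^V$. If $p_t$ is the density of $X_t$ and $H_{ij}(x,t)=\partial_i\partial_j\log p_t(x)$, Tweedie's formulas give
$$\partial_i\log p_t(X_t)=\frac{\mu_tm_i-X_{t,i}}{\sigma_t^2},\qquad
H_{ij}(X_t,t)=\frac{\mu_t^2}{\sigma_t^4}\operatorname{Cov}(X_i,X_j\mid Y)\quad(i\ne j).\tag{2.1}$$

Our object of study is the *locality error*
$$\mathcal E_r(t)=\frac1D\sum_{i\in V}\mathbb E\big(m_i-m_i^{\Lambda_r(i)}\big)^2
=\frac1D\sum_{i\in V}\big\{e(X_i\mid Y_{\Lambda_r(i)})-e(X_i\mid Y)\big\}.$$
By (2.1), $\mu_t^2\sigma_t^{-4}\mathcal E_r(t)$ is the smallest squared score error per coordinate attainable with receptive fields of radius $r$.

## 3 Graphical structure at a fixed noise level

### 3.1 Assumptions

We impose a single condition, known as an area law (Wolf et al., 2008).

**(A)** There is $K\ge1$ such that $I(X_A;X_{V\setminus A})\le K|\partial A|$ for every $A\subseteq V$.

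Suppose that $p_0$ is positive, twice continuously differentiable and Markov on the grid, with $|H_{ij}(\cdot,0)|\le\kappa$ on edges. Put $B=V\setminus A$. Integrating the mixed derivatives gives
$$|\log p_0(x_A,x_B)-\log p_0(x_A,0)-\log p_0(0,x_B)+\log p_0(0)|\le\kappa|\partial A|.$$
Thus $P_0$ has density at most $e^{2\kappa|\partial A|}$ with respect to a law that makes $X_A$ and $X_B$ independent, and (A) holds with $K=\max(1,2\kappa)$. In particular, on the grid, assumption (S) of Kwon et al. (2026) implies (A) with no dependence on $D$.

The same argument covers bounded interactions of any fixed range. Condition (A) also holds for fields that factorize over the edges and have $q$ states per site, including those with hard constraints. Indeed, the states along the inner boundary of $A$ have entropy at most $|\partial A|\log q$.

For comparison, we record what averaging over the noise gives. This is the Gaussian form of the argument of El Alaoui and Montanari (2021). By the I-MMSE identity (Guo et al., 2005),
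$$2\frac{d}{ds}I(Y_\Lambda;X_{V\setminus\Lambda})\ge\sum_{i\in\Lambda}\mathbb E(m_i-m_i^\Lambda)^2.$$
Tiling $V$ by cubes $\Lambda$ yields $\int_0^\infty\mathcal E_r\,ds\le4\nu K/r$. This has the same form in every dimension, but it bounds no individual value $\mathcal E_r(t)$.

### 3.2 Locality in two dimensions

**Theorem 3.1.** *Let $\nu=2$ and suppose that (A) holds. For every $t>0$ and $r\ge2$,*
$$\mathcal E_r(t)\le C\,\frac{1+K\sigma_t/\mu_t}{(\log r)^{3/4}}.$$

The squared score error per pixel is therefore at most $CK\sigma_t^{-4}(\log r)^{-3/4}$, whatever the size of the image. The theorem also rules out jumps in the denoising risk $\mathcal R(s)=D^{-1}\mathbb E\|X-m\|_2^2$ as $D\to\infty$.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, if $0<\Delta=\sqrt{s'}-\sqrt s\le1/4$, then*
$$0\le\mathcal R(s)-\mathcal R(s')\le C(1+K/\sqrt s)\{\log(1/\Delta)\}^{-3/4}.$$

### 3.3 Optimality, and failure in three dimensions

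Let $v_t>0$ be the minimum mean squared error for estimating one uniform sign $\Xi$ from $\sqrt s\,\Xi+Z_1$.

**Theorem 3.3.** *Let $\nu=2$, and fix $t>0$ and $\varepsilon>0$. For every sufficiently large $r$ there are smooth Markov fields satisfying (A) with, respectively,*

*(a) $K\le C(\log r)^{3/4}$ and $\mathcal E_r(t)\ge v_t-\varepsilon$;*

*(b) $K\le C$ and $\mathcal E_r(t)\ge C^{-1}v_t(\log r)^{-3/4}(\log\log r)^{-3/2}$.*

**Theorem 3.4.** *Let $\nu=3$. For every $\varepsilon>0$ there is $K=K(\varepsilon)$ with the following property. For every $t>0$ and every $r$, some smooth Markov field satisfies (A) with constant $K$ and has $\mathcal E_r(t)\ge v_t-\varepsilon$.*

In Theorems 3.3(a) and 3.4, almost all coordinates are close to $\pm1$. The one-pixel rule $\tanh(\sqrt s\,Y_i)$ already has error close to $v_t$ on such coordinates. Hence the window adds almost nothing to one pixel, although the full observation nearly determines the signal.

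Fix $t$ and $0<\varepsilon<v_t$. Let $r_\nu(K)$ be the least radius that guarantees $\mathcal E_r(t)\le\varepsilon$ for all $\nu$-dimensional grids and all laws satisfying (A). For large $K$, the three theorems give
$$r_2(K)=\exp\big(\Theta(K^{4/3})\big),\qquad r_3(K)=\infty .$$

## 4 Graph selection at a fixed noise level

### 4.1 Hessian components

Let $G_{t,\tau}$ join $i\ne j$ when $\mathbb E|H_{ij}(X_t,t)|>\tau$. This is the population version of the thresholded graph of Kwon et al. (2026), with the averaging distribution used in their experiments.

**Proposition 4.1.** *Let $P_0$ be any law on $[-1,1]^V$, let $i\in S\subseteq V$, and let $g$ be a function of $Y_S$ with values in $[-1,1]$. The number of neighbors of $i$ in $G_{t,\tau}$ outside $S$ is at most*
$$8\mu_t^4\sigma_t^{-12}\tau^{-4}\,\mathbb E(m_i-g)^2.$$

Taking $g=0$ shows that the degree of $G_{t,\tau}$ is bounded independently of $D$ for every distribution. Theorem 3.1 adds that, in two dimensions, only $O(D(\log r)^{-3/4})$ of its edges are longer than $r$, for fixed $K,t,\tau$.

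### 4.2 Estimator consistency

Given independent observations $X^1,\dots,X^n$, form $Y^l=\sqrt s\,X^l+Z^l$ with fresh noise. Fix an integer $k$ and a finite class $\mathcal F$ of functions $\mathbb R^k\to[-1,1]$. For each $i$, minimize
$$\frac1n\sum_{l=1}^n\big\{X_i^l-g(Y_i^l,Y_{j_2}^l,\dots,Y_{j_k}^l)\big\}^2$$
over $g\in\mathcal F$ and $j_2,\dots,j_k$. Call the resulting denoiser $\widehat m_i$, and let $\widehat G_t$ join $i$ to the selected indices. The positions of the pixels are not used.

**Theorem 4.2.** *Suppose that $D\ge2$ and that (A) holds for some unknown arrangement of the coordinates on a two-dimensional grid. For every $t,\varepsilon>0$ there are $k$, $\mathcal F$ and $C_1$, depending only on $(K,t,\varepsilon)$, such that the following holds. If $n\ge C_1\log D$, then with probability at least $1-1/D$,*
$$\frac1D\sum_i\mathbb E\big[(\widehat m_i-m_i)^2\mid\text{training data}\big]\le\varepsilon.$$
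*The graph $\widehat G_t$ has at most $kD$ edges. On this event it omits at most $8\mu_t^4\sigma_t^{-12}\tau^{-4}\varepsilon D$ edges of $G_{t,\tau}$, for every $\tau>0$.*

## 5 Conclusion

Under an area law, two is the largest grid dimension in which the score must be approximately local at every noise level.

The results have three limits. First, the error is averaged over pixels. It measures the denoising loss and does not imply accurate generation of long-range features; see Del Bono et al. (2026). Second, the constants in Theorem 4.2 are very large, so that theorem concerns only the dependence on $D$. Third, the counterexamples have controlled area-law constants, but their Hölder norms are not controlled as $r$ grows. We have not proved the lower bounds for potentials with uniformly bounded Hölder norms.

## Appendix A Related work

Gottwald et al. (2025) prove pointwise exponential decay of the Hessian under strong log-concavity and raise the question of locality beyond that class. Hu et al. (2025) and Xi (2026) derive locality from mixing properties of the noisy law or the posterior. Liu et al. (2026) study the same type of approximation error under the name locality gap. Theorem 3.1 bounds this error from a condition on the clean law that permits any number of phases.

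El Alaoui and Montanari (2021) show that local algorithms are asymptotically optimal on amenable graphs for almost every rate of erasure side information. In the Gaussian setting considered here, the exceptional noise levels disappear in two dimensions and persist in three.

The distinction between these dimensions goes back to Imry and Ma (1975). Aizenman and Wehr (1990) proved that independent random fields round first-order transitions in the plane. Dario, Harel and Peled (2024) gave an iterated-logarithm rate for spatial averages in general spin systems. Ding and Wirth (2023) found the exponent $4/3$ for the correlation length of the random field Ising model, using multiscale curves of the kind introduced by Leighton and Shor (1989). We borrow those curves. Our setting has no Hamiltonian or spin symmetry, the posterior field is correlated with the signal, and the conclusion concerns the entire posterior mean.

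The lower bounds use random binning (Slepian and Wolf, 1973), the leftover hash argument (Impagliazzo, Levin and Luby, 1989) and codes on graphs (Tanner, 1981). The sum over subsets in Lemma B.4 resembles the calculation for random tensor networks in Hayden et al. (2016). The routing in Section B.6 follows standard ideas from three-dimensional circuit layout (Leighton and Rosenberg, 1986).

## Appendix B Proofs

### B.1 Proof outlines

For Theorem 3.1, we cut a tile along a random curve. We shift the noise toward the signal on one side and away from it on the other, while preserving its overall law. On the unfavorable side we use only the observations from that side. On the favorable side we also reveal the clean pixels across the cut. By convexity, a locality error $\delta$ produces a gain in log-likelihood of order $\sqrt s\,\delta R(\log R)^{3/4}$ in a tile of side $R$. Condition (A) limits the gain to order $KR$.

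For the lower bounds, we constrain independent bits by hash equations whose number matches the conditional entropy of the bits. Short hidden keys absorb the fluctuations of that entropy. The equations are useless without the final keys and determine the signal once those keys are known. The keys are displayed only at the edge of the grid. In three dimensions, a cube of side $\ell$ needs $\ell^{3/2+o(1)}$ key bits and has room for $\ell^2$.

### B.2 A covariance lemma

**Lemma B.1.** *Let $\mathcal G=\sigma(Y_U,X_B)$ for some $U,B\subseteq V$. Write $m^{\mathcal G}$ and $(c_{ij})$ for the conditional mean and covariance of $X$ given $\mathcal G$.*

*(i) If $g$ is a function of $Y_S$ with values in $[-1,1]$, then*
$$\sum_{j\in U\setminus S}(\mathbb Ec_{ij}^2)^2\le8s^{-2}\,\mathbb E(m_i^{\mathcal G}-g)^2.$$

*(ii) Let $\mathcal G\subseteq\mathcal G'$ be two such $\sigma$-fields whose sets $U$ both contain $T$. For every random variable $w\ge0$ with $\mathbb Ew^2\le1$,*
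$$\mathbb E\big[w\langle X_T,m_T^{\mathcal G'}-m_T^{\mathcal G}\rangle\big]\ge-6s^{-1/4}|T|^{7/8}.$$

*Proof.* For $j\in U$ we have $\partial m_i^{\mathcal G}/\partial y_j=\sqrt s\,c_{ij}$. Gaussian integration by parts and $Z_j=Y_j-\sqrt sX_j$ give
$$\mathbb E[(X_i-m_i^{\mathcal G})^2(Z_j^2-1)]=-2\sqrt s\,\mathbb E[Z_j(X_i-m_i^{\mathcal G})c_{ij}]=2s\,\mathbb Ec_{ij}^2.$$
If $j\notin S$, then $(X_i-g)^2$ is independent of $Z_j$. The variables $(Z_j^2-1)/\sqrt2$ are orthonormal, and
$$|(X_i-m_i^{\mathcal G})^2-(X_i-g)^2|\le4|m_i^{\mathcal G}-g|.$$
Bessel's inequality proves (i).

With $S=\emptyset$ and $g=0$, part (i) and Cauchy–Schwarz give $\sum_{i,j\in T}\mathbb Ec_{ij}^2\le\sqrt8\,|T|^{3/2}/s$. Hence every $\mathcal G$-measurable $u\in[-1,1]^T$ satisfies
$$\mathbb E\langle X_T-m_T^{\mathcal G},u\rangle^2\le\sum_{i,j\in T}\mathbb E|c_{ij}|\le2s^{-1/2}|T|^{7/4}.$$
The same holds for $\mathcal G'$. Put $a=m_T^{\mathcal G}$ and $a'=m_T^{\mathcal G'}$. Then
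$$\langle X_T,a'-a\rangle=\|a'-a\|_2^2+\langle X_T-a',a'-2a\rangle+\langle X_T-a,a\rangle.$$
The first term is nonnegative. The other two have total $L^2$ norm at most $4\sqrt2\,s^{-1/4}|T|^{7/8}$, which proves (ii). ∎

### B.3 Proof of Theorem 3.1

We may assume $64\le r<N$, since $\mathcal E_r\le1$ always and $\mathcal E_r=0$ for $r\ge N$. Let $L_*$ be the largest integer with $64^{L_*}\le r$. Pad the image with zeros so that its side is a multiple of $64^{L_*}$ and at most $2N$. This preserves (A), and we keep the name $V$.

For $0\le L\le L_*$, partition $V$ into square tiles of side $64^L$. Let $\delta_L$ be the average over $i$ of $\mathbb E(m_i-m_i^\Lambda)^2$, where $\Lambda$ is the tile containing $i$. Then $\mathcal E_r(t)\le4\delta_{L_*}$. With $\theta=1+K/\sqrt s$, we will show
$$\delta_L\le C\Big\{\theta L^{-3/4}+\big(\delta_{\lfloor L/4\rfloor}/L\big)^{1/2}\Big\},\qquad1\le L\le L_*.\tag{B.1}$$
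Since every $\delta_L\le1$, this gives $\delta_L\le C\theta L^{-1/2}$. Substituting that bound back into (B.1) gives $\delta_L\le C\theta L^{-3/4}$, and the theorem follows.

Fix $L$ and a tile $\Lambda$ of side $R=64^L$.

**Step 1: a random cut.** Give $\Lambda$ integer coordinates $0\le x<R$ and $-R/2<y\le R/2$. Choose an integer power of two $\alpha\in(L^{-1/2}/2,L^{-1/2}]$. For $k\in[L]$, divide $[0,R]$ into $8^k$ intervals of length $\ell_k=8^{-k}R$, and put $h_k=\alpha\ell_k$.

Give each interval $J=[a,a+\ell_k]$ an independent uniform sign $\epsilon_J$ and the trapezoid
$$g_J(x)=\min\{4\alpha(x-a)^+,\ 4\alpha(a+\ell_k-x)^+,\ h_k\}.$$
Let $f_k$ be the sum of $\epsilon_Jg_J$ over intervals of levels at most $k$, with $f_0=0$. Define $B=\{(x,y)\in\Lambda:y>f_L(x)\}$. To a level-$k$ interval $J$, associate the *region*
$$T=\{(x,y):\ a+\ell_k/4\le x<a+3\ell_k/4,\quad0<y-f_{k-1}(x)\le h_k/2\},$$
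and write $\epsilon_T=\epsilon_J$. It has exactly $a_k=\alpha\ell_k^2/4$ sites. Its position depends only on signs of earlier levels.

This region is at vertical distance at least $h_k/2$ from $f_k$. The curve $f_L$ and all later regions are within vertical distance $\sum_{l>k}h_l\le h_k/7$ of $f_k$. Therefore the regions are disjoint. Moreover, $T\subseteq B$ if $\epsilon_T=-1$, and $T\cap B=\emptyset$ if $\epsilon_T=1$.

Apply an independent uniform cyclic shift of $\Lambda$ to $B$ and all the regions. Let $\omega$ consist of the signs and the shift, independent of $(X,Z)$, and put $A=V\setminus B$.

Independence of the signs gives $\mathbb E|f_L(x+1)-f_L(x)|\le4\alpha\sqrt L\le4$. Viewed in the torus, $B$ therefore has $2R$ vertical boundary edges and on average at most $5R$ horizontal ones. Adding the boundary of the tile gives $\mathbb E|\partial B|\le11R$. The number $n_*$ of regions and their sizes satisfy
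$$n_*\le2\sqrt R,\qquad\sum_T|T|^{1/2}=\tfrac12L\sqrt\alpha\,R.\tag{B.2}$$

**Step 2: modifying the noise.** Take independent standard Gaussians $\zeta_T$, one for each nonempty subset $T$ of $\Lambda$, and set
$$\xi_T=|T|^{-1/2}\Big\{\langle X_T,Z_T\rangle+\big(|T|-\|X_T\|_2^2\big)^{1/2}\zeta_T\Big\}.$$
Given $X$, this is the coordinate of $(Z,\zeta)$ along a unit vector. Disjoint sets have orthogonal vectors. For each region, replace this coordinate by $\epsilon_T|\xi_T|$. The new noise is
$$Z_i'=Z_i+|T|^{-1/2}(\epsilon_T|\xi_T|-\xi_T)X_i\quad(i\in T),$$
with $Z_i'=Z_i$ outside the regions. Put $Y'=\sqrt sX+Z'$.

Given $(X,\omega)$, the modified pair has density $2^{n_*}\prod_T\mathbf 1\{\epsilon_T\xi_T>0\}$ with respect to the standard Gaussian law. For a fixed shift and almost every point, exactly one choice of signs makes this product nonzero, because the signs are determined successively by level. After averaging over $\omega$, the pair $(X,Z')$ thus has the same law as $(X,Z)$.

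Let $p$ denote densities under the original model, and let $\phi$ be the standard Gaussian density. With $y=\sqrt s\,x+z$, define
$$\Phi(x,z)=\log\frac{p(y)}{\phi(z)},\qquad\Phi_\omega(x,z)=\log\frac{p(y_B)\,p(y_A\mid x_B)}{\phi(z)}.$$
We have
$$\Phi(x,z)=\log\int\exp\Big(\sqrt s\langle z,x'-x\rangle-\frac s2\|x'-x\|_2^2\Big)P_0(dx').$$
The function $\Phi_\omega$ is a sum of two expressions of this form. It is therefore convex in $z$, with gradient $\sqrt s(m^\omega-x)$, where
$$m_i^\omega=\mathbb E[X_i\mid Y_B]\quad(i\in B),\qquad m_i^\omega=\mathbb E[X_i\mid Y,X_B]\quad(i\in A).$$

Fix $\omega$. Since $\Phi_\omega-\Phi=\log\{p(y_A\mid x_B)/p(y_A\mid y_B)\}$, its expectation at $(X,Z)$ is $I(Y_A;X_B\mid Y_B)\ge0$.

Let $P'$ be the law of $(X,Y')$ given $\omega$, with densities $p'$. The expectation of $\Phi_\omega-\Phi$ at $(X,Z')$ is
$$\mathbb E_{P'}\log\frac{p(y_A\mid x_B)}{p'(y_A\mid x_B)}
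+\mathbb E_{P'}\log\frac{p'(y_A\mid x_B)}{p'(y_A\mid y_B)}
+\mathbb E_{P'}\log\frac{p'(y_A\mid y_B)}{p(y_A\mid y_B)}.$$
The first term is nonpositive. No region crosses the cut, so $Y_A'$ and $Y_B'$ are obtained from $X_A$ and $X_B$ through independent channels. The second term is consequently
$$I(Y_A';X_B)-I(Y_A';Y_B')\le I(X_A;X_B)\le K|\partial B|.$$
The third is at most $n_*\log2$, by the density bound and the chain rule for relative entropy.

Average over $\omega$ and use $\mathbb E\Phi(X,Z')=\mathbb E\Phi(X,Z)$. Convexity gives
$$\sqrt s\,\mathbb E\langle m^\omega-X,Z'-Z\rangle\le\mathbb E\Phi_\omega(X,Z')-\mathbb E\Phi_\omega(X,Z)\le12KR.\tag{B.3}$$
Here $m^\omega$ is evaluated at the original observation, which is independent of $\omega$.

**Step 3: removing the cut from the denoisers.** A region $T$ contributes
$$|T|^{-1/2}(\xi_T-\epsilon_T|\xi_T|)\langle X_T,X_T-m_T^\omega\rangle$$
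to the inner product in (B.3). The middle factor is $2\xi_T^+$ if $T\subseteq B$, and $-2\xi_T^-$ if $T\subseteq A$.

Apply Lemma B.1(ii) with $\omega$ fixed. In the first case use $\sigma(Y_B)\subseteq\sigma(Y_\Lambda)$, and in the second use $\sigma(Y)\subseteq\sigma(Y,X_B)$. We obtain a lower bound by replacing $m^\omega$ with $m^\Lambda$ and $m$, respectively, and subtracting $12s^{-1/4}|T|^{3/8}$. The sign $\epsilon_T$ is independent of the position of $T$, so it can now be averaged out.

Let $\pi_k(T)$ be the probability that a given set $T$ is a level-$k$ region. The uniform shift gives $\sum_{T\ni i}\pi_k(T)=8^ka_k/R^2$ for every $i\in\Lambda$. Thus
$$w_i^\pm=\frac1L\sum_{k=1}^L\frac{R^2}{8^ka_k}\sum_{T\ni i}\pi_k(T)\,\xi_T^\pm$$
is a convex combination that gives weight $1/L$ to each level. Note that $8^k\sqrt{a_k}=\sqrt\alpha R/2$ for every $k$. Dividing (B.3) by $\sqrt s$ times the sum in (B.2), we get
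$$\frac1{R^2}\sum_{i\in\Lambda}\mathbb E\big[w_i^+X_i(X_i-m_i^\Lambda)-w_i^-X_i(X_i-m_i)\big]
\le\frac{24K}{\sqrt s\,L\sqrt\alpha}+\frac{12}{s^{1/4}a_L^{1/8}}\le C\theta L^{-3/4}.\tag{B.4}$$
The last step uses $a_L=\alpha64^L/4$ and $s^{-1/4}\le\theta$.

**Step 4: averaging over levels.** Given $X$, the $\xi_T$ are jointly Gaussian with standard marginals. For regions of levels $k$ and $l$, the correlation is at most $8^{-|k-l|}$. By the Hermite expansion, the same bound holds for the correlations of their positive parts and of their negative parts. Hence
$$\mathbb Ew_i^\pm=(2\pi)^{-1/2},\qquad\operatorname{Var}(w_i^\pm)\le\frac1{2L^2}\sum_{k,l}8^{-|k-l|}\le\frac1L.$$

Let $g_i$ be the posterior mean of $X_i$ given $Y$ on the tile of side $\rho=64^{\lfloor L/4\rfloor}$ containing $i$. The integrand in (B.4) equals
$$(w_i^+-w_i^-)X_i(X_i-g_i)+w_i^+X_i(g_i-m_i^\Lambda)-w_i^-X_i(g_i-m_i).$$
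Given $X$ and the noise in that small tile, the conditional mean of $\xi_T$ has $L^2$ norm at most $\rho/\sqrt{|T|}$. Since $\xi_T^+-\xi_T^-=\xi_T$, the first term has expectation at least $-2\rho/\sqrt{a_L}\ge-CL^{-3/4}$.

For the remaining terms, use
$$\mathbb E[X_i(m_i-m_i^\Lambda)]=\mathbb E(m_i-m_i^\Lambda)^2,\qquad\mathbb E(g_i-m_i^\Lambda)^2\le\mathbb E(g_i-m_i)^2.$$
By Cauchy–Schwarz, their total expectation is at least
$$(2\pi)^{-1/2}\,\mathbb E(m_i-m_i^\Lambda)^2-2\big\{\mathbb E(m_i-g_i)^2/L\big\}^{1/2}.$$
Insert these bounds in (B.4), average over tiles and apply Jensen's inequality. This proves (B.1). ∎

### B.4 Tools for the lower bounds

**Lemma B.2.** *Give each site at most $q$ states. Let $W$ be uniform on the nonempty set of solutions of constraints that each involve one site or two adjacent sites. Let $X_i=\chi_i(W_i)\in\{-1,0,1\}$. There are smooth Markov fields satisfying (A) with $K=1+\log q$ whose values of $\mathcal E_r(t)$ converge to that of $X$.*

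*Proof.* At site $i$, choose for each state $w$ a smooth probability density supported in $[-1,1]$ within distance $\eta$ of $\chi_i(w)$. Take the supports to be disjoint. Given $W$, draw the coordinates independently from these densities.

The resulting density is a product of smooth nonnegative site and edge factors. By data processing, the information across $\partial A$ is at most $I(W_A;W_{V\setminus A})\le|\partial A|\log q$.

Add $\eta'>0$ to every factor and normalize. As $\eta'\to0$, the density and its marginals converge uniformly, so their entropies converge. Thus (A) holds with $1+\log q$ for small $\eta'$. Letting $\eta\to0$, with $\eta'$ small enough, gives weak convergence to the law of $X$.

Finally,
$$\mathbb E(m_i^S)^2=\int\frac{\{\int x_i\phi(y-\sqrt s\,x_S)P_0(dx)\}^2}{\int\phi(y-\sqrt s\,x_S)P_0(dx)}\,dy$$
is weakly continuous in $P_0$, by dominated convergence. ∎

**Lemma B.3.** *Let $W$ be finite-valued, $O$ an observation and $\Xi$ a random sign. Let $F$ be a random map into a finite set $\mathcal S$, independent of $(W,O,\Xi)$, and put $\pi(w,w')=\mathbb P(F(w)=F(w'))$. Let $\mathcal T$ be a set depending on $O$, with $\mathbb P(W\notin\mathcal T)\le\eta$.*

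*(i) If $\sum_{w'\in\mathcal T\setminus\{w\}}\pi(w,w')\le\eta$ for all $w\in\mathcal T$, then $W$ can be recovered from $(O,F,F(W))$ with error probability at most $2\eta$.*

*(ii) If $\sum_{w'}\mathbb P(w'\mid O)\,(|\mathcal S|\pi(w,w')-1)^+\le\eta^2$ for all $w\in\mathcal T$, then*
$$e(\Xi\mid O,F,F(W))\ge e(\Xi\mid O)-8\eta.$$

*Proof.* For (i), output any element of $\mathcal T$ with the observed image and use a union bound.

For (ii), fix $O$ and a sign $a$. Let $\mu(w)=\mathbb P(W=w,\Xi=a\mid O)\mathbf 1_{\mathcal T}(w)$, with total mass $|\mu|$. Then
$$|\mathcal S|\,\mathbb E_F\sum_{z\in\mathcal S}\Big(\mu(F^{-1}z)-\frac{|\mu|}{|\mathcal S|}\Big)^2=\sum_{w,w'}\mu(w)\mu(w')\big(|\mathcal S|\pi(w,w')-1\big)\le\eta^2.$$
Apply Cauchy–Schwarz, sum over the two signs and restore the event $W\notin\mathcal T$. Replacing $F(W)$ by an independent uniform variable then changes the law of $(\Xi,O,F,F(W))$ by at most $2\eta$ in total variation. The squared loss is at most $4$, which gives (ii). ∎

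Each construction below starts from independent uniform bits, identified with signs, and independent random matrices. We condition on a list $\Sigma$ consisting of the matrices and certain functions of the bits. Each site stores some bits, and $X_i$ is either one stored sign or zero. Given $\Sigma$, the stored bits will be uniform on the solutions of constraints as in Lemma B.2.

The mean over $\Sigma$ of the locality error of the conditional law is
$$\frac1D\sum_i\big\{e(X_i\mid\Sigma,Y_{\Lambda_r(i)})-e(X_i\mid\Sigma,Y)\big\}.\tag{B.5}$$
Every summand is nonnegative, and some value of $\Sigma$ attains at least the mean. It therefore suffices to bound (B.5) from below and the number of bits per site from above.

### B.5 Proof of Theorem 3.3

A *unit* consists of a random bit $U$, an observation $O$ and some random signs $\Xi$, with any joint law. For a large integer $M$, put
$$\lambda=\log M,\qquad b=\lceil\sqrt\lambda\rceil,\qquad c=\lceil C_0b\lambda^{3/4}\rceil,$$
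where $C_0$ is a large absolute constant. In particular, $c\ge b^2$.

Place $b^2$ independent copies of a unit in each cell $v\in[M]^2$, and write $U_v,O_v$ for their bits and observations. Give each edge of $\mathbb Z^2$ meeting $[M]^2$ an independent uniform *key* of $c$ bits. The $4M$ keys on edges leaving $[M]^2$ are *outer*. For sets of cells, $\partial$ denotes the edge boundary in $\mathbb Z^2$. Define
$$h_v=-\log_2\mathbb P(U_v\mid O_v),\qquad\bar h=\mathbb Eh_v\le b^2,\qquad\tau_v=\lfloor v_1\bar h\rfloor-\lfloor(v_1-1)\bar h\rfloor.$$
The *input* of a cell consists of its $b^2$ bits and four keys. Its *syndrome* is the image of the input under an independent uniformly random linear map into $\mathbb F_2^{2c+\tau_v}$. Let $O^*$ comprise all observations, matrices and syndromes.

**Lemma B.4.** *For all $M$ larger than an absolute constant, the bits of all units can be recovered from $O^*$ and the outer keys with error probability at most $2/M$. Also, $e(\Xi\mid O^*)\ge e(\Xi\mid O)-8/M$ for every sign $\Xi$ of a unit with observation $O$.*

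*Proof.* Define the norm
$$\|z\|_*=\max_{\emptyset\ne A\subseteq[M]^2}\frac{|\sum_{v\in A}z_v|}{|\partial A|}.$$
We use the following result of Ding and Wirth (2023). For independent standard Gaussians $g_v$, the expected maximum of $\sum_{v\in A}g_v/|\partial A|$ over connected sets with $0\in A\subseteq[-M,M]^2$ is $O((\log M)^{3/4})$.

The maximum defining $\|\cdot\|_*$ is attained on a connected set, and $|A|\le|\partial A|^2$. Gaussian concentration and a union bound over $M^2$ roots therefore give $(\mathbb E\|g\|_*^\lambda)^{1/\lambda}\le C\lambda^{3/4}$. Symmetrization and tail comparison (Ledoux and Talagrand, 1991, Lemma 4.6) extend this bound to independent centered variables with bounded subgaussian norms.

Each $h_v$ is a sum of $b^2$ independent nonnegative variables that exceed $1+u$ with probability at most $2^{-u}$. Bernstein's inequality gives, for $z_v=(h_v-\bar h)/b$,
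$$\mathbb P(|z_v|>u)\le2\exp\{-\min(u^2,ub)/C\}.$$
Truncate $z_v$ at a large constant multiple of $b$. Since $b^2\ge\lambda$, no variable changes except with probability $M^{-2}$, and each mean changes by at most $M^{-2}$. The truncated variables have bounded subgaussian norms. Markov's inequality for the $\lambda$th moment now gives $\|z\|_*\le C\lambda^{3/4}$ with probability at least $1-1/M$.

The sum of $\tau_v-\bar h$ over a horizontal run of cells has absolute value at most one, and $A$ has at most $|\partial A|$ maximal runs. For large $C_0$, with probability at least $1-1/M$,
$$\Big|\sum_{v\in A}(h_v-\tau_v)\Big|\le\frac c4|\partial A|\qquad\text{for all }A.\tag{B.6}$$
Call a configuration of bits and keys *typical* if it satisfies (B.6). Since $A$ is determined by $\partial A$ and $c\ge\lambda^{5/4}$,
$$\sum_{A\ne\emptyset}2^{-c|\partial A|/4}\le(1+2^{-c/4})^{4M^2}-1\le M^{-2}.\tag{B.7}$$
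Write $\tau(A)=\sum_{v\in A}\tau_v$.

For recovery, fix a configuration. Consider typical competitors with the same outer keys whose inputs differ from it exactly on $A\ne\emptyset$. By (B.6), there are at most $2^{\tau(A)+c|\partial A|/4}$ choices for their bits on $A$. Their keys can differ only on the $2|A|-|\partial A|/2$ edges inside $A$. Each competitor has the same syndromes with probability $2^{-\tau(A)-2c|A|}$. The expected number of matching competitors is thus at most $2^{-c|\partial A|/4}$. Apply (B.7) and Lemma B.3(i), including the outer keys in the observation.

For the second claim, fix a typical $w$ and draw $w'$ from the conditional law given the observations of the units. There are $2|A|+|\partial A|/2$ edges meeting $A$. Hence the two inputs agree on $A$ with probability at most
$$2^{-\tau(A)+c|\partial A|/4}\,2^{-c(2|A|+|\partial A|/2)}.$$
If they agree exactly on $A$, then $|\mathcal S|\pi(w,w')=2^{\tau(A)+2c|A|}$. The empty set contributes zero to the sum in Lemma B.3(ii), and (B.7) bounds the rest by $M^{-2}$. Apply that lemma with $\eta=1/M$. ∎

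**Layout.** Represent a cell by a square of $a\times a$ pixels, where $a\ge b$. Suppose that each of its bits $U$ is available at a pixel, with at most $\lceil c/a\rceil$ assigned to any column. Split each key and the syndrome into $a$ chunks of at most $\lceil3c/a\rceil$ bits.

The *data of column $x$* are its assigned bits and chunk $x$ of each of the four keys. Pixel $(x,y)$ stores:

- the data of column $x$;
- chunk $y$ of each key;
- the contribution of the data of columns $1,\dots,x$ to chunk $y$ of the syndrome.

Equalities along rows and columns, and at diagonal pixels, make the copies consistent. Horizontal neighbors check the updates of the partial sums, and the last column checks the prescribed syndrome. Pixels facing each other across two cells compare their chunk of the common key. All these constraints are of the type in Lemma B.2, and they use $O(\lceil c/a\rceil)$ bits per pixel.

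**Displaying the outer keys.** Take $M=r^2$ and surround the array by a margin of width $r$. Continue each row and column through the margin. Along it, store the corresponding chunk of the outer key and display the bits of that chunk cyclically as the values $X_i$. Unused pixels display zero.

Each outer key bit is displayed at least $\lfloor r/c\rfloor$ times. For large $r$, all outer keys can therefore be read from $Y$ with error probability at most
$$4Mc\exp(-s\lfloor r/c\rfloor/2)\le1/M.$$
The margin and the cells within distance $r$ of it occupy a vanishing fraction of the grid. Windows centered in the other cells see no part of the display.

**Part (a).** Let a unit be one pixel, with $U=\Xi=X_i$ a uniform sign and $O=Y_i$. Use the layout with $a=b$, and let $\Sigma$ consist of the matrices and syndromes. Each pixel stores $O(\lambda^{3/4})$ bits. By Lemma B.4, the summand in (B.5) is at least $v_t-20/M$ for all but a vanishing fraction of the pixels. This proves (a).

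**Part (b).** We use the construction twice. First take an inner array with parameters $M_0,b_0,c_0$ and the one-pixel units of part (a). Lay it out with $a=c_0$ and no margin, with zeros displayed at the remaining pixels. It has side $\beta=M_0c_0$ and $O(1)$ bits per pixel. Choose $M_0$ minimal with $\beta\ge c/b$. Then $\beta\asymp\lambda^{3/4}$ and $\beta\ge b$.

By Lemma B.4, revealing all $4M_0c_0$ outer key bits of the inner array reduces the total error for its $M_0^2b_0^2$ signs by at least $(v_t-16/M_0)M_0^2b_0^2$. Reveal these bits one at a time. For large $r$, some bit, say the $j$th, reduces the total error by at least
$$\Gamma=\frac{v_tM_0^2b_0^2}{8M_0c_0}=\frac{v_t\beta b_0^2}{8c_0^2}.$$

Now regard the whole inner array as one unit. Its bit $U$ is this $j$th key bit. Its observation $O$ consists of its noisy signs, matrices, syndromes and first $j-1$ outer key bits. Its signs $\Xi$ are its displayed signs. Thus
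$$\sum_\Xi\{e(\Xi\mid O)-e(\Xi\mid O,U)\}\ge\Gamma.$$

Build the array with $M=r^2$ from these units. A cell is a $b\times b$ arrangement of units, so $a=b\beta\ge c$. Copy each $U$ along one row of its unit. Since $\beta\ge b$, the bits of a cell can be assigned to distinct columns. The total storage is still $O(1)$ bits per pixel.

Let $\Sigma$ contain all inner and outer matrices and syndromes, and the first $j-1$ outer key bits of each inner array. For a sign in a cell farther than $r$ from the margin, Lemma B.4 gives
$$e(\Xi\mid\Sigma,Y_{\Lambda_r(i)})\ge e(\Xi\mid O)-8/M,\qquad e(\Xi\mid\Sigma,Y)\le e(\Xi\mid O,U)+12/M.$$
For large $r$, expression (B.5) is consequently at least
$$\frac{\Gamma}{2\beta^2}-\frac{20}M\ge\frac{v_t}{C(\log r)^{3/4}(\log\log r)^{3/2}}.\qquad∎$$

### B.6 Proof of Theorem 3.4

We may assume $\varepsilon<1$. Put $\eta=\varepsilon/20$, $\eta_j=2^{-j}\eta$ and $\ell_j=2^{j^3}$. Place independent uniform signs on $[\ell_J]^3$, where $J$ will be large. A *level-$j$ block* is an aligned cube of side $\ell_j$. It has $q_j=(\ell_j/\ell_{j-1})^3$ children.

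**Step 1: the code.** Each level-$j$ block has an observation and a key of $k_j$ bits. At level zero these are $Y_i$ and $X_i$, so $k_0=1$.

For a block of level $j\ge1$, let $W$ concatenate the keys of its children and let $O$ collect their observations. The variable $h=-\log_2\mathbb P(W\mid O)$ is a sum of $q_j$ independent nonnegative terms. Each exceeds $k_{j-1}+u$ with probability at most $2^{-u}$, and so has $L^2$ norm at most $4k_{j-1}$. Set
$$\gamma_j=\Big\lceil4k_{j-1}\sqrt{q_j/\eta_j}\Big\rceil,\qquad d_j=(\lfloor\mathbb Eh\rfloor-2\gamma_j)^+,\qquad k_j=4\gamma_j+1.$$
By Chebyshev's inequality, $W$ lies in $\mathcal T=\{|h-\mathbb Eh|\le\gamma_j\}$ with probability at least $1-\eta_j$. Also $2^{-\gamma_j}\le\eta_j^2$.

Multiply $W$ by two independent uniformly random Toeplitz matrices over $\mathbb F_2$. The first product is a syndrome of $d_j$ bits, and the second is the new key of $k_j$ bits. The new observation consists of $O$, the two matrices and the syndrome. Different blocks use independent matrices.

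A random Toeplitz matrix sends each nonzero vector to a uniform vector. Since $|\mathcal T|\le2^{\mathbb Eh+\gamma_j}$ and $d_j+k_j\ge\mathbb Eh+2\gamma_j$, Lemma B.3(i) applies to the pair of matrices. The observation and key of a block therefore determine the keys of its children, except with probability $2\eta_j$.

Lemma B.3(ii) applies to the syndrome alone. Only $w'=w$ contributes to its sum. That contribution is zero if $d_j=0$, and otherwise is at most $2^{-\mathbb Eh+\gamma_j+d_j}\le\eta_j^2$. The children are independent. Passing from the observation of a child to that of its parent thus lowers the error for any sign in the child by at most $8\eta_j$.

Let $O^*$ be the observation of the top block. Summing along the ancestors of a site gives
$$e(X_i\mid O^*)\ge v_t-8\eta,\qquad e(X_i\mid O^*,\text{top key})\le8\eta.\tag{B.8}$$

**Step 2: the layout.** The recursion gives $k_j\le21k_{j-1}\sqrt{q_j/\eta_j}$. Hence
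$$k_j\le\ell_j^{3/2+o(1)},\qquad q_j=\ell_j^{o(1)},\qquad d_j\le q_jk_{j-1},$$
where the $o(1)$ terms do not depend on $t$.

Multiplication by a Toeplitz matrix is part of a polynomial product. For length $u$, it has a Boolean circuit with $u^{1+o(1)}$ gates (Schönhage, 1977), and we may take fan-in and fan-out at most two. So there is $j_0=j_0(\varepsilon)$ such that, for $j\ge j_0$, the circuit computing the syndrome and key of a block has at most $\ell_j^{1.6}$ gates. This count includes one gate for each input and output.

Let every site store all the signs of its level-$j_0$ block. This takes a number of bits depending only on $\varepsilon$. It makes all syndromes and keys of levels at most $j_0$ functions of a single state.

Say that a positive integer has *type $j$* if it is an odd multiple of $2^j$. In a block of level $j\ge j_0$, assign the gates to distinct vertical lines spanning the block. Choose the lines in a square array with at most $\lceil\ell_j^{0.8}\rceil$ rows and columns, with both horizontal coordinates of type $j$. For $j>j_0$, store the inputs and output of each gate along its line.

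A wire into such a gate starts on a line of the same block or of a child. Route it in a horizontal plane whose height has type $j$ and which meets both lines. Move first along the row of the source, then along the column of the target.

At least $\ell_{j-1}/2^{j+1}=\ell_j^{1-o(1)}$ heights are available. At most $\ell_j^{0.8+o(1)}$ other wires of the block have the same source row or target column. After increasing $j_0$, we can greedily give conflicting wires different heights.

The first coordinate of a site determines the level of any vertical line through it. Its height determines the level of any horizontal wire through it. Each site thus meets at most one vertical line and two horizontal segments, and stores at most five further bits. Copies, gates and prescribed syndrome values are all constraints on single sites or adjacent pairs.

**Step 3: displaying the top key.** Enlarge the grid to side $\ell_J+\lceil\sqrt{\ell_J}\rceil$. Continue the vertical line of each top key bit through the upper margin and display the bit there. Other new sites display zero.

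The top key can be read from $Y$ with error probability at most $k_J\exp(-s\sqrt{\ell_J}/2)$, which tends to zero. For fixed $r$, all but a vanishing fraction of the windows lie in the original cube.

Let $\Sigma$ consist of all matrices and syndromes. By (B.8), expression (B.5) is at least $v_t-16\eta-o(1)$ as $J\to\infty$. The number of states per site depends only on $\varepsilon$, so Lemma B.2 completes the proof. ∎

### B.7 Remaining proofs

*Proof of Corollary 3.2.* The first inequality is data processing. For the second, apply the Bayes rule of radius $r$ designed for $s'$ to observations at $s$. The two laws of $(X,Y_{\Lambda_r(i)})$ are within $(2r+1)\Delta/2$ in total variation. Thus $\mathcal R(s)-\mathcal R(s')$ is at most the locality error at $s'$ plus $2(2r+1)\Delta$. Take $r=\lceil\Delta^{-1/2}\rceil$ and use Theorem 3.1. ∎

*Proof of Proposition 4.1.* Lemma B.1(i) with $\mathcal G=\sigma(Y)$, together with (2.1), gives
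$$\sum_{j\notin S}\big\{\mathbb EH_{ij}(X_t,t)^2\big\}^2\le8\mu_t^4\sigma_t^{-12}\,\mathbb E(m_i-g)^2.$$
Each neighbor outside $S$ contributes more than $\tau^4$. ∎

*Proof of Theorem 4.2.* Use Theorem 3.1 to choose $r$ with $\mathcal E_r(t)\le\varepsilon/2$. Put $k=(2r+1)^2$ and $\eta=\varepsilon/20$.

Every window denoiser takes values in $[-1,1]$. It is $\sqrt s$-Lipschitz for the $\ell^1$ norm, because its partial derivatives are $\sqrt s$ times conditional covariances. Choose $u=u(k,s,\eta)$ with $\mathbb P(|Y_j|>u)\le\eta/k$ for all $j$. By the Arzelà–Ascoli theorem, these Lipschitz functions have a finite $\eta$-net $\mathcal F$ in the uniform norm on $[-u,u]^k$. For each $i$, some candidate then has risk at most $e(X_i\mid Y_{\Lambda_r(i)})+8\eta$.

There are at most $D^k|\mathcal F|$ candidates in total, and the losses lie in $[0,4]$. By Hoeffding's inequality, if $n\ge C_1\log D$, all empirical risks are within $\eta$ of their means with probability at least $1-1/D$. On this event the average excess risk is at most $\mathcal E_r(t)+10\eta\le\varepsilon$. Excess risk equals the mean squared distance from $m_i$, which proves the first claim. Applying Proposition 4.1 to each $\widehat m_i$ proves the claim about edges. ∎
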